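\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\overline{\mathbf{B}}}
\newcommand{\Green}{\mathbf{Green}\,}
\newcommand{\grad}{\mathbf{grad}\,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\title{Euler polygons and quasi-Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the existence theorem of Ivanov, Krastanov and Ribarska for nonconvex differential inclusions that admit quasi-Lyapunov functions. The solution is found directly as a limit of polygons with finitely many edges. No result from the theory of differential inclusions is used. The same proof covers non-smooth quasi-Lyapunov functions. For the inclusion arising from the Fuller problem, the assumptions are verified by explicit formulas.
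\end{abstract}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 34A36, 34A60}

\section{Introduction}

We consider the Cauchy problem
$$\dot x\in F(x),\quad x(0)=x_0,$$
on a locally closed set $D\subseteq\R^n$, where the multi-valued mapping $F$ is uniformly bounded and has nonempty closed values. A solution is an absolutely continuous function $x:[0,T]\to D$, $T>0$, which starts at $x_0$ and satisfies the inclusion almost everywhere.

For nonconvex $F$ on an open set, the classical existence theorems require continuity (Filippov, 1971, cf.~\cite{F}), lower semi-continuity (Bressan and \L ojasiewicz, 1980, cf.~\cite{B,L}), or convexity at the points where continuity fails (Olech, 1975, cf.~\cite{O}). Krastanov and Ribarska \cite{KR}, developing the patchy vector fields of Ancona and Bressan \cite{AB}, approached such results by approximating $F$ with convex-valued mappings on the elements of an ordered partition (see also \cite{Bivas}). The approximation is available only on an open set of ``good points''. Ivanov, Krastanov and Ribarska proved that a solution exists if suitable quasi-Lyapunov functions push the trajectories away from the remaining ``bad points'' (Theorem~3.3 in \cite{IKR}). Their theorem allows chattering, which Ivanov \cite{I} has since studied for two smooth vector fields separated by a hypersurface.

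The proof in \cite{IKR}, the only one known to us, has three ingredients. The viability theorem is applied to an auxiliary inclusion on each element of the partition. The resulting arcs are glued and continued, past possible accumulations of switching times, to an $\varepsilon$-solution on a maximal interval. Finally, a closure theorem for $\varepsilon$-solutions is quoted from \cite{KR}.

In the present paper we prove the same theorem without these three ingredients. We use polygons and ask only their \emph{vertices} to respect the order of the partition; the edges may even leave $D$. The point is that the condition ``the element containing $x$ does not come after the element containing $y$'' is open in $x$. Hence finitely many steps serve all points of a compact set, and switching times cannot accumulate along a polygon. The derivative of the limit is then read off from difference quotients. Beyond elementary facts, we need only the Arzel\`a--Ascoli theorem and the almost everywhere differentiability of Lipschitz functions.

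Several ideas are borrowed. Bounding the step size from below by a finite covering comes from the proof of Haddad's viability theorem (cf.~\cite{H} and Chapter~4 of \cite{AC}). Averaging velocities in a convex set is classical (cf.~\cite{F2}). Monotonicity of the index is used for passing to the limit in \cite{AB} and \cite{KR}. Starting at nearby good points, and comparing the quasi-Lyapunov functions to keep the limit among the good points, is the idea of \cite{IKR}. What we add is the open notion of a step, which lets one covering argument handle the state constraint, the order and the growth condition together.

The paper is organized as follows. Section~2 recalls the definitions. Section~3 contains the proof of the theorem and a non-smooth variant. Section~4 treats the Fuller example, and Section~5 collects some remarks.

\section{Preliminaries}

Throughout, $D\subseteq\R^n$ is locally closed and $F:\overline D\rightrightarrows\R^n$ has nonempty values. We write $\ball$ for the closed unit ball and $\gph G$ for the graph of a multi-valued mapping $G$. All norms are Euclidean.

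\begin{definition}[\cite{AC}]
The Bouligand tangent cone $T^B_S(x)$ to a set $S$ at $x\in S$ consists of all limits of sequences $(y_j-x)/h_j$ with $y_j\in S$ and $h_j\searrow0$.
\end{definition}

\begin{definition}[\cite{NR}, \cite{KR}]\label{part}
A relatively open partition of $D$ is a well-ordered disjoint family $\{U_\alpha\}$ with union $D$ such that each $U_\alpha$ is relatively open in $\bigcup_{\beta\ge\alpha}U_\beta$. Another such partition $\{V_\gamma\}$ refines it if each $V_\gamma$ lies in some $U_\alpha$, and if $V_\gamma\subseteq U_\alpha$, $V_{\gamma'}\subseteq U_{\alpha'}$, $\alpha<\alpha'$ imply $\gamma<\gamma'$. A $\sigma$-relatively open partition is a union $\mathcal U=\bigcup_{j\ge1}\mathcal P^j$ of relatively open partitions, each refining the preceding one.
\end{definition}

\begin{definition}[\cite{KR}, \cite{IKR}]\label{appr}
Let $\mathcal U=\bigcup_j\mathcal P^j$ be as above, let $\Green\mathcal U$ be a disjoint subfamily of $\mathcal U$ with union $\Omega$, and let $\mathcal G=\{G_U:U\in\Green\mathcal U\}$. The pair $(\mathcal U,\mathcal G)$ is an invariant partial $\varepsilon$-approximation of $F$ if:
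\begin{enumerate}[(i)]
\item a member of $\Green\mathcal U$ which belongs to $\mathcal P^j$ belongs to all later partitions;
\item $\Omega$ is open in $D$, and each of its points has a neighborhood meeting only finitely many members of $\Green\mathcal U$;
\item each $G_U:\overline U\rightrightarrows\R^n$ is upper semi-continuous and has nonempty convex compact values;
\item $G_U(x)\cap T^B_{\overline U}(x)\subseteq F(x)+\varepsilon\ball$ for $U\in\Green\mathcal U$ and $x\in\overline U$;
\item $G_U(x)\cap T^B_U(x)\ne\emptyset$ for $U\in\Green\mathcal U$ and $x\in U$.
\end{enumerate}
\end{definition}

We call the nonempty members of $\Green\mathcal U$ \emph{cells}, and denote by $U(x)$ the cell containing $x\in\Omega$. By (i), any finitely many cells belong to a common $\mathcal P^j$, and by Definition~\ref{part} their order does not change when $j$ increases. Thus the cells carry a linear order $\preceq$, whose strict form we denote by $\prec$.

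\begin{lem}\label{order}
If $x\in\Omega$, then $x'\in\Omega$ and $U(x')\preceq U(x)$ for all $x'\in D$ near $x$.
\end{lem}

\begin{proof}
Some neighborhood of $x$ in $D$ is covered by finitely many cells, all belonging to one $\mathcal P^j$. Since $\mathcal P^j$ is a relatively open partition, a smaller neighborhood misses all its members that come after $U(x)$.
\end{proof}

\begin{definition}[\cite{KR}]\label{refine}
An invariant partial $\varepsilon'$-approximation $(\mathcal U',\mathcal G')$ refines an invariant partial $\varepsilon$-approximation $(\mathcal U,\mathcal G)$ if $0<\varepsilon'<\varepsilon$ and:
\begin{enumerate}[(i)]
\item each cell $U'$ of $\mathcal U'$ lies in a cell $U$ of $\mathcal U$, and $\gph G'_{U'}\subseteq\gph G_U$;
\item if $U'\subseteq U$ and $V'\subseteq V$ are two such pairs and $U\prec V$, then $U'\prec V'$.
\end{enumerate}
\end{definition}

\section{Main result}

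From now on the values of $F$ lie in $c\ball$, and $L:=c+2$.

\begin{definition}[\cite{IKR}]\label{ql}
A quasi-Lyapunov function for an invariant partial $\varepsilon$-approximation $(\mathcal U,\mathcal G)$ is a continuous function $w:D\to[0,\infty)$ such that:
\begin{enumerate}[(i)]
\item $\{x\in D:w(x)>0\}=\Omega$;
\item on each cell $U$, the function $w$ agrees with a smooth function defined on an open set containing $U$, and for each $x\in U$ there is $u\in G_U(x)\cap T^B_U(x)$ with $\langle\grad w(x),u\rangle\ge1$ (the gradient is that of the smooth function).
\end{enumerate}
\end{definition}

Given such $(\mathcal U,\mathcal G)$ and $w$, we call a pair $(y,h)\in\Omega\times(0,\varepsilon)$ a \emph{step from} $x\in\Omega$ if, with $v=(y-x)/h$,
\begin{gather}
\|v\|<L,\qquad w(y)>w(x)+\frac h2,\qquad \dist\bigl((y,v),\gph G_{U(y)}\bigr)<\varepsilon,\label{s1}\\
U(x)\preceq U(y).\label{s2}
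\end{gather}
The graph in \eqref{s1} is attached to the cell of the \emph{end point} $y$, so it stays the same when $x$ moves into another cell.

\begin{prop}\label{chain}
Let $w$ be a quasi-Lyapunov function for an invariant partial $\varepsilon$-approximation of $F$, where $\varepsilon\le1$. Let $z_0\in\Omega$ and $T>0$ be such that $D\cap(z_0+LT\ball)$ is compact. Then there are times $0=t_0<\dots<t_{\ell-1}\le T<t_\ell$ and points $z_1,\dots,z_\ell\in\Omega$ such that $(z_{i+1},t_{i+1}-t_i)$ is a step from $z_i$ for each $i<\ell$.
\end{prop}

\begin{proof}
There is a step from every $x\in\Omega$. Indeed, put $U=U(x)$ and take $u$ from Definition~\ref{ql}(ii). Then $\|u\|\le c+\varepsilon<L$ by Definition~\ref{appr}(iv). Choose $y_j\in U$ and $h_j\searrow0$ with $v_j:=(y_j-x)/h_j\to u$. We have
$$(y_j,v_j)\to(x,u)\in\gph G_U,\qquad \frac{w(y_j)-w(x)}{h_j}\to\langle\grad w(x),u\rangle\ge1,$$
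so $(y_j,h_j)$ is a step from $x$ for large $j$.

A step from $x$ is also a step from all points of $D$ near $x$: the strict inequalities \eqref{s1} persist by continuity, and \eqref{s2} persists by Lemma~\ref{order}. The set
$$K=\{x\in D:\|x-z_0\|\le LT,\ w(x)\ge w(z_0)\}$$
is compact, and it lies in $\Omega$ because $w(z_0)>0$. Hence some finite list of pairs contains a step from every point of $K$.

Start at $z_0$ and take steps from this list. As long as the elapsed time is at most $T$, the first two inequalities in \eqref{s1} keep the current point in $K$, so another step is available. Since the list is finite, the elapsed time exceeds $T$ after finitely many steps.
\end{proof}

We now prove Theorem~3.3 of \cite{IKR}. For the $k$-th approximation in a sequence we write $\Omega_k$, $U_k(x)$ and $G^k_U$ instead of $\Omega$, $U(x)$ and $G_U$.

\begin{thm}[\cite{IKR}]\label{main}
Let $D\subseteq\R^n$ be locally closed, and let $F:\overline D\rightrightarrows\R^n$ be uniformly bounded with nonempty closed values. For $k=1,2,\dots$, let $(\mathcal U^k,\mathcal G^k)$ be an invariant partial $\frac1k$-approximation of $F$ with a quasi-Lyapunov function $w_k$. Suppose that $(\mathcal U^{k+1},\mathcal G^{k+1})$ refines $(\mathcal U^k,\mathcal G^k)$ and $w_{k+1}\le w_k$ for all $k$.

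Then for every $x_0\in D\cap\bigcap_{k}\overline{\Omega_k}$ there are $T>0$ and a Lipschitz function $x:[0,T]\to D$ with $x(0)=x_0$ and $\dot x(t)\in F(x(t))$ for almost every $t\in[0,T]$.
\end{thm}

\begin{proof}
Choose $r>0$ such that $Q=D\cap(x_0+2r\ball)$ is compact, and put $T=r/L$. For each $k$ apply Proposition~\ref{chain} to the $k$-th approximation, starting at a point of $\Omega_k$ within distance $r/k$ of $x_0$. Let $p_k$ be the polygon with $p_k(t_i)=z_i$. For $t\in[t_i,t_{i+1})$ let $v_k(t)$ be its slope and $y_k(t)=z_{i+1}$ its next vertex. For $k\ge m$ and $t\in[0,T]$, conditions \eqref{s1}, \eqref{s2} and Definition~\ref{refine} give
\begin{gather}
w_m(y_k(t))\ge w_k(y_k(t))\ge t/2,\label{growth}\\
\dist\bigl((y_k(t),v_k(t)),\gph G^m_{U_m(y_k(t))}\bigr)<1/k,\label{graph}\\
t\mapsto U_m(y_k(t))\ \text{ is nondecreasing.}\label{mono}
\end{gather}

The polygons are $L$-Lipschitz and $\|y_k(t)-p_k(t)\|\le L/k$. By the Arzel\`a--Ascoli theorem, along a subsequence both $p_k$ and $y_k$ converge uniformly on $[0,T]$ to an $L$-Lipschitz function $x$ with $x(0)=x_0$. As $\|x(t)-x_0\|\le r$, we have $y_k(t)\in Q$ for large $k$, whence $x(t)\in Q\subseteq D$. By \eqref{growth}, $w_m(x(t))\ge t/2$, so $x(t)\in\Omega_m$ for all $m$ and all $t>0$.

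Fix $t\in(0,T)$ at which $\dot x(t)$ exists, and fix $m$. It suffices to find a cell $U$ of $\mathcal U^m$ such that
\begin{equation}\label{goal}
x(t)\in\overline U\quad\text{and}\quad\dot x(t)\in T^B_{\overline U}(x(t))\cap G^m_U(x(t)).
\end{equation}
Indeed, Definition~\ref{appr}(iv) then gives $\dot x(t)\in F(x(t))+\frac1m\ball$. Since $m$ is arbitrary and $F(x(t))$ is closed, $\dot x(t)\in F(x(t))$.

\emph{Choice of the cell.} Take a relatively open neighborhood $N\subseteq\Omega_m$ of $x(t)$ which meets finitely many cells of $\mathcal U^m$, and $\delta\in(0,T-t)$ with $x([t,t+\delta])\subseteq N$. For each $s\in(t,t+\delta]$, the sequence $\{U_m(y_k(s))\}_k$ eventually stays among these cells. Let $U$ be the least of them that occurs infinitely often in at least one such sequence, say for $s=b$. Pass to the subsequence along which $y_k(b)\in U$. If $t<a<b$, minimality gives $U\preceq U_m(y_k(a))$ for large $k$. Therefore, by \eqref{mono},
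\begin{equation}\label{onecell}
\text{for each }a\in(t,b),\qquad y_k([a,b])\subseteq U\ \text{ for all large }k.
\end{equation}
Consequently $x([t,b])\subseteq\overline U$, and so $\dot x(t)\in T^B_{\overline U}(x(t))$.

\emph{Averaging.} Let $\eta>0$ and $C=G^m_U(x(t))+2\eta\ball$. This set is convex and compact. By upper semi-continuity there is $\rho\in(0,\eta)$ such that
$$G^m_U(z)\subseteq G^m_U(x(t))+\eta\ball\quad\text{whenever }z\in\overline U,\ \|z-x(t)\|<2\rho.$$
Let $t<a<a'<\min\{b,t+\rho/L\}$. For large $k$ and all $s\in[a,a']$ we have $\|y_k(s)-x(t)\|<\rho$ and, by \eqref{graph} and \eqref{onecell}, $\dist((y_k(s),v_k(s)),\gph G^m_U)<\rho$. Hence $v_k(s)\in C$. The difference quotient of $p_k$ over $[a,a']$ is a convex combination of these slopes, so in the limit
$$\frac{x(a')-x(a)}{a'-a}\in C.$$
Letting $a\searrow t$ and then $a'\searrow t$, we obtain $\dot x(t)\in C$. Since $\eta$ is arbitrary, $\dot x(t)\in G^m_U(x(t))$. This proves \eqref{goal} and the theorem.
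\end{proof}

The possibility of a non-smooth variant is mentioned in the introduction of \cite{IKR}. The proof above gives one at no cost.

\begin{corol}
Theorem~\ref{main} remains true if Definition~\ref{ql}(ii) is weakened as follows: for each cell $U$ and each $x\in U$ there are $y_j\in U$ and $h_j\searrow0$ such that $(y_j-x)/h_j$ converges to an element of $G_U(x)$ and $\liminf_j(w(y_j)-w(x))/h_j\ge1$.
\end{corol}

\begin{proof}
Definition~\ref{ql}(ii) was used only to produce such sequences, in the first paragraph of the proof of Proposition~\ref{chain}.
\end{proof}

\section{An example}

Write $z=(x,y)\in\R^2$ and $g(z)=y|y|-4x$. Let $D$ be an open ball centered at the origin, and let
$$F(z)=\{(y,s):s\in\{-1,1\},\ s\,g(z)\ge0\}.$$
This is the inclusion from Section~4 of \cite{IKR}, modelled on the optimal feedback in the Fuller problem (cf.~\cite{ZB}). There the partition is built from cones in $\R^3$, and the quasi-Lyapunov function is defined implicitly. We give both by formulas in the plane. This section is not needed for the proof of Theorem~\ref{main}.

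Put $u(z)=\sgn g(z)$ if $g(z)\ne0$, and $u(z)=-\sgn y$ otherwise. Define
$$I(z)=2y^2-4u(z)x=2y^2-u(z)y|y|+|g(z)|.$$
Then
\begin{equation}\label{bounds}
y^2+|g(z)|\le I(z)\le3y^2+|g(z)|.
\end{equation}
Off the curve $g=0$, the function $u$ is locally constant. At a point $z\ne0$ of the curve, $I(z)=3y^2$. As $z'\to z$, the value $I(z')$ tends to $I(z)$ along points with $u(z')=u(z)$, and to $I(z)/3$ along the other points. Together with \eqref{bounds}, this shows that $I$ is upper semi-continuous.

As cells we take the nonempty sets
$$U_{i,s}=\{z\in D:3^i\le I(z)<3^{i+1},\ u(z)=s\},\qquad i\in\mathbb Z,\ s=\pm1,$$
ordered lexicographically. By \eqref{bounds}, they form a locally finite partition of $\Omega=D\setminus\{0\}$. Every $z'$ close to a given point of $U_{i,s}$ satisfies either $I(z')<3^i$, or $u(z')=s$ and $I(z')<3^{i+1}$. Thus $z'$ belongs to no later cell. It follows that the open set $\{z\in D:I(z)<3^{-j}\}$, followed by the cells with $i\ge-j$, is a relatively open partition $\mathcal P^j$ of $D$. Clearly $\mathcal P^{j+1}$ refines $\mathcal P^j$.

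On $\overline{U_{i,s}}$ put $G_{U_{i,s}}(z)=\{(y,s)\}\subseteq F(z)$. The trajectory of the field $(y,s)$ from a point of $U_{i,s}$ stays in $U_{i,s}$ for a positive time. Indeed, $2y^2-4sx$ is constant along it, and if it starts on the curve $g=0$, then initially $\frac{d}{dt}(sg)=6|y|>0$. Hence $(y,s)\in T^B_{U_{i,s}}(z)$ for $z\in U_{i,s}$, and we have an invariant partial $\varepsilon$-approximation for every $\varepsilon>0$.

Finally, set
$$w(z)=u(z)y+(1+\sqrt3)\sqrt{I(z)}.$$
Since $|y|\le\sqrt I$, we have $\sqrt{3I}\le w\le(2+\sqrt3)\sqrt I$. So $w$ is positive on $\Omega$, and it vanishes and is continuous at the origin. At any other point of the curve $g=0$, its value and its limits from both sides equal $(2+\sqrt3)|y|$. Hence $w$ is continuous. On $U_{i,s}$ it agrees with the smooth function $sy+(1+\sqrt3)\sqrt{2y^2-4sx}$, whose derivative along $(y,s)$ is $1$. Theorem~\ref{main}, with the same approximation and the same $w$ for all $k$, yields a solution from every point of $D$, in particular from the origin.

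\section{Concluding remarks}

The proof of \eqref{goal} uses only difference quotients to the right of $t$. Hence the solution satisfies the inclusion at \emph{every} $t\in(0,T)$ at which its right derivative exists.

The compatibility of the orders in Definition~\ref{refine}(ii) can be dropped from Theorem~\ref{main}. It was used only for \eqref{mono}. To obtain \eqref{mono} without it, replace \eqref{s2}, for the $k$-th approximation, by the conditions $U_m(x)\preceq U_m(y)$, $m=1,\dots,k$. They hold when $y\in U_k(x)$, and each of them is open in $x$ by Lemma~\ref{order}. The proof of Proposition~\ref{chain} is therefore unchanged.

\end{document}
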